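# Functoriality of Arrow Contraction in Tropical Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow contraction replaces a probability space coupled to a diagram by a reduction of that diagram, keeping the diagram and its conditioned version up to an arbitrarily small error. We ask whether a whole diagram of auxiliary spaces can be replaced in this way, together with the arrows between them. For given combinatorial types, this is always possible if and only if one of the two types is a chain. In an example with four random variables the arrow cannot be shortened at all. We also study the weaker problem in which only the entropies of the conditioned diagrams are kept. On an explicit family it is equivalent to almost linear representability over $\mathbb F_2$, and in general it is undecidable.

## 1. Introduction

Tropical diagrams of probability spaces were introduced by Matveev and Portegies [MP18, MP19a]. Their *arrow contraction* [MP19c] starts with a diagram $\mathcal X$ and one further space $U$. It produces a reduction $V$ of the initial space of $\mathcal X$ such that $[\mathcal X|V]=[\mathcal X|U]$, all up to an arbitrarily small error in the asymptotic entropy distance.

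Here $\mathcal X$ is a diagram but $U$ is a single space. Suppose instead that we have a diagram $\mathcal U$ of auxiliary spaces. Each $U_j$ can be contracted to some $V_j$. Can the choices be made so that every arrow $U_j\to U_k$ gives an arrow $V_j\to V_k$? In other words, **is arrow contraction functorial?**

For Abelian diagrams it is. If $X_i=G/P_i$ and $U_j=G/Q_j$ are quotients of a finite Abelian group and $X_0$ is the initial space of $\mathcal X$, one takes $V_j=G/(P_0+Q_j)$. Our results for general diagrams are as follows.

* For given combinatorial types of $\mathcal X$ and $\mathcal U$, functorial contraction is always possible exactly when one of the types is a chain (Theorem 3.1).
* For a given tropical diagram $[\mathcal X]$, it is possible for all $\mathcal U$ exactly when the spaces of $[\mathcal X]$ are totally ordered by functional dependence (Theorem 3.2).
* Suppose we keep $[\mathcal X]$ but only the entropies of the diagrams $[\mathcal X|U_j]$. Then the existence of a functorial contraction is undecidable, already when $\mathcal U$ is a two-fan and $\mathcal X$ has arbitrary type (Theorem 3.6).

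The negative results come from two different obstructions, which we describe first. Logarithms are to base 2.

### 1.1. Two examples

#### 1.1.1. An arrow that cannot be shortened

Let $A$ be uniform on $\mathbb Z_{16}$ and let $M_1,M_2,M_3\in\{0,1\}$ be fair bits, all independent. Consider the walk

$$U_1=A+M_1,\qquad U_2=U_1+5M_2,\qquad B=U_2+M_3. \tag{1}$$

Let $\mathcal E$ be the resulting coupling of the two-fans $\mathcal X=(A\leftarrow AB\to B)$ and $\mathcal U=(U_1\leftarrow U_0\to U_2)$, where $U_0=U_1U_2$ and juxtaposition denotes a joint variable. We have $H(AB)=13/2$, $H(U_0)=5$, and

| | $H(A\mid\cdot)$ | $H(B\mid\cdot)$ | $H(AB\mid\cdot)$ |
|---|---|---|---|
| $U_1$ | 1 | 2 | 3 |
| $U_2$ | 2 | 1 | 3 |
| $U_0$ | 1 | 1 | 2 |

The arrow to be contracted has length $H(U_0|AB)=1/2$. Each of the chains $U_0\to U_1$ and $U_0\to U_2$ can be contracted. Yet every tropical two-fan coupled to $\mathcal X$ with these nine conditional entropies has length at least $1/2$.

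#### 1.1.2. A contraction that needs linear codes

Let $N=(N_s)$ be any tuple of random variables, written as a random vector in a binary vector space. Let $A,B$ be uniform in that space, with $A,B,N$ independent. Put $U_1=A+N$ and $U_2=B+N$, and include $A+B$ among the spaces of $\mathcal X$.

In a functorial contraction, $V_1$ is a function of $A$, $V_2$ is a function of $B$, and each can be computed from the other together with $A+B$. This forces them to behave like quotients by a linear subspace. The entropies of $N$ must therefore be limits of normalized ranks.

&nbsp;

At the level of entropies, contraction of one space is the lemma of Ahlswede and Körner [AK06], in the form used in [MMRV02]. Extensions and recent applications are in [MC16, Csi25, MR25]. These treat one auxiliary variable at a time. Our positive result for chains $\mathcal U$ is a diagram version of successive refinement [EC91].

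The analysis of the first example uses the wringing technique [Due81, Ahl82] and an argument in the spirit of Gács and Körner [GK73]. The second example is modelled on the Körner–Marton problem [KM79]. Its analysis uses the proof of Marton's conjecture [GGMT25] and an argument from tensor products of polymatroids [BGI+25]. The passage from the word problem to approximate linear representations follows Kühne and Yashfe [KY22].

The main contribution of this article is to determine exactly for which types, and over which diagrams, the contraction theorem of [MP19c] can be made functorial. To our knowledge the question has not been considered before.

## 2. Preliminaries

### 2.1. Probability spaces and their diagrams

An *indexing category* $\mathbf G$ is a finite poset in which any two objects have a least common ancestor. We write $i\to k$ if $i$ is an ancestor of $k$, allowing $i=k$, and denote the initial object by $0$. A *chain* is a totally ordered category. The *two-fan* is $1\leftarrow0\to2$. The *diamond* has one more object $3$, with $1\to3\leftarrow2$.

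A *classical $\mathbf G$-diagram* $\mathcal X$ is a family of jointly distributed, finitely valued random variables $X_i$ such that $X_k$ is a function of $X_i$ whenever $i\to k$. It is *minimal* if the space at the least common ancestor of $i$ and $k$ is always the joint $X_iX_k$. We write $\mathcal X^n$ for the independent power. The intrinsic entropy distance is

$$\mathbf k(\mathcal X,\mathcal Y)=\min\sum_i\big(H(X_i|Y_i)+H(Y_i|X_i)\big),$$

where the minimum is over joint laws of $X_0$ and $Y_0$. The letter $c$ denotes constants depending only on the indexing categories.

### 2.2. Tropical diagrams

We use the following facts from [MP19a]. Tropical $\mathbf G$-diagrams $[\mathcal X]$ form a closed convex cone in a Banach space, whose distance is denoted by $\kappa$. A classical diagram defines a tropical diagram $\vec{\mathcal X}$, independent products become sums, and

$$\kappa(\vec{\mathcal X},\vec{\mathcal Y})=\lim_n\tfrac1n\mathbf k(\mathcal X^n,\mathcal Y^n)\le \mathbf k(\mathcal X,\mathcal Y).$$

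The diagrams $\frac1m\vec{\mathcal X}$ are dense. If $\mathbf G$ is a chain, the entropy vector identifies the cone with a cone in $\mathbb R^{\mathbf G}$.

Forming a new diagram out of joints of the spaces of a given one is Lipschitz for $\mathbf k$ and commutes with products. It therefore extends to a linear Lipschitz map of tropical diagrams. In particular all joint entropies extend, and we keep the symbols $H$ and $I$ for them.

### 2.3. Conditioning and arrow contraction

For a variable $W$ distributed jointly with a classical $\mathcal X$, put

$$[\mathcal X|W]=\sum_w p(w)\,\overrightarrow{\mathcal X|w}.$$

By [MP19b, Corollaries 3.2 and 3.5], conditioning on a space of a diagram extends to a linear Lipschitz map of tropical diagrams. Moreover, whenever $[\mathcal X]$ and $W$ lie in a common diagram,

$$\kappa([\mathcal X],[\mathcal X|W])\le c\,H(W). \tag{2}$$

We need the following case of the contraction theorem.

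**Theorem 2.1** ([MP19c, Theorem 3.1]). *Let $W$ be distributed jointly with a classical diagram $\mathcal X$, and let $\varepsilon>0$. There is a tropical diagram containing a subdiagram $[\mathcal X']$ and a space $W'$ such that each of*

$$\kappa([\mathcal X'|W'],[\mathcal X|W]),\qquad \kappa([\mathcal X'],\vec{\mathcal X}),\qquad H(W'|X_0')$$

*is at most $\varepsilon$.*

### 2.4. Couplings

A *classical coupling* $\mathcal Z=(\mathcal X,\mathcal U)$ of type $(\mathbf G,\mathbf K)$ consists of a $\mathbf G$-diagram and a $\mathbf K$-diagram with a joint distribution. We regard it as a single diagram with spaces $X_i$, $U_j$ and $X_iU_j$. A *tropical coupling* is a limit of diagrams $\frac1m\vec{\mathcal Z}$ with $\mathcal Z$ a classical coupling. Tropical couplings of a given type form a closed convex cone.

We call $[\mathcal X]$ the *source* of the coupling, the diagrams $[\mathcal X|U_j]$ its *fibres*, and $H(U_0|X_0)$ its *length*. All are Lipschitz functions of the coupling.

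**Lemma 2.2.** *Let $[\mathcal Z']$ be a tropical coupling with source $[\mathcal X']$, and let $\eta>0$.*

*(a) Let $\mathcal X$ be classical and $r>0$ rational. For arbitrarily large $n$ there is a classical coupling $\mathcal Z$ with source $\mathcal X^n$ such that*

$$\kappa\big(\tfrac rn\vec{\mathcal Z},[\mathcal Z']\big)\le c\,\kappa(r\vec{\mathcal X},[\mathcal X'])+\eta.$$

*(b) Every tropical $[\mathcal X]$ is the source of a tropical coupling within distance $c\,\kappa([\mathcal X],[\mathcal X'])+\eta$ of $[\mathcal Z']$.*

*Proof.* Given a classical coupling $(\mathcal Y,\mathcal V)$, glue it along $Y_0$ to an optimal joint law of $\mathcal X$ and $\mathcal Y$. This gives a coupling $(\mathcal X,\mathcal V)$ within intrinsic distance $(|\mathbf K|+1)\,\mathbf k(\mathcal X,\mathcal Y)$ of $(\mathcal Y,\mathcal V)$.

For (a), approximate $[\mathcal Z']$ by $\frac1m\overrightarrow{(\mathcal Y,\mathcal V)}$. Apply the gluing to $(\mathcal Y,\mathcal V)^l$ and $\mathcal X^n$, where $n=rml$ is a large integer.

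For (b), choose diagrams $r_k\vec{\mathcal X}_k$ whose distances to $[\mathcal X]$ have a sufficiently small sum. Apply (a) to them successively, again with errors of small sum. The resulting couplings form a Cauchy sequence, and its limit is as required. ∎

## 3. Functorial Contraction

### 3.1. Contractible couplings

A tropical coupling $([\mathcal X],[\mathcal U])$ is **contractible** if for every $\varepsilon>0$ there is a tropical coupling $([\mathcal X'],[\mathcal V])$ of the same type such that

* (i) $\kappa([\mathcal X'|V_j],[\mathcal X|U_j])\le\varepsilon$ for all $j$;
* (ii) $\kappa([\mathcal X'],[\mathcal X])\le\varepsilon$;
* (iii) $H(V_0|X_0')\le\varepsilon$.

It is **numerically contractible** if this holds with (i) weakened to

* (i′) $|H(X_i'|V_j)-H(X_i|U_j)|\le\varepsilon$ for all $i,j$.

Both properties are preserved by scaling and by limits. We apply them to a classical coupling $\mathcal Z$ through $\vec{\mathcal Z}$.

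We do not require $\mathcal V$ to be minimal. That requirement would fail for a trivial reason, even in the Abelian case: take $U_1,U_2$ to be independent bits and $X_0$ their sum modulo 2.

A *model* of a classical coupling $(\mathcal X,\mathcal U)$ is a sequence of classical couplings $(\mathcal X^n,\mathcal V)$, defined for infinitely many $n$, such that

$$H(X_i^n|V_j)=nH(X_i|U_j)+o(n)\qquad\text{for all }i,j.$$

By Lemma 2.2(a), a classical coupling is numerically contractible if and only if it has a model with $H(V_0|X_0^n)=o(n)$.

### 3.2. The contraction theorems

**Theorem 3.1.** *For indexing categories $\mathbf G$ and $\mathbf K$ the following are equivalent.*

1. *One of $\mathbf G$, $\mathbf K$ is a chain.*
2. *Every tropical coupling of type $(\mathbf G,\mathbf K)$ is contractible.*
3. *Every classical coupling of a minimal $\mathbf G$-diagram and a minimal $\mathbf K$-diagram is numerically contractible.*

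Call $[\mathcal X]$ *totally ordered* if, for all objects $a,b$, at least one of $H(X_a|X_b)$ and $H(X_b|X_a)$ vanishes.

**Theorem 3.2.** *For a tropical diagram $[\mathcal X]$ the following are equivalent.*

1. *$[\mathcal X]$ is totally ordered.*
2. *Every tropical coupling with source $[\mathcal X]$ is contractible.*
3. *Every tropical coupling with source $[\mathcal X]$ and with $\mathbf K$ the diamond is contractible.*

We derive both theorems from two propositions, proved in Sections 4 and 5.

**Proposition 3.3.** *A tropical coupling is contractible if $\mathbf K$ is a chain or if its source is totally ordered.*

**Proposition 3.4.** *Every model of the coupling $\mathcal E$ defined by (1) satisfies*

$$H(V_0|A^nB^n)\ge n/2-o(n).$$

*Proof of Theorem 3.1.* Proposition 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear.

Suppose that neither category is a chain, and choose incomparable $a,b\in\mathbf G$. With the variables from (1), let $X_i$ contain $A$ unless $b\to i$, and contain $B$ unless $a\to i$. This is a $\mathbf G$-diagram with $X_a=A$, $X_b=B$ and $X_0=AB$. It is minimal, because the least common ancestor of two objects descends from $a$, or from $b$, exactly when both objects do.

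Build a minimal $\mathbf K$-diagram from $U_1,U_2$ in the same way. Every model of the resulting coupling restricts to a model of $\mathcal E$ of the same length. By Proposition 3.4, the coupling is not numerically contractible. ∎

*Proof of Theorem 3.2.* Again only $3\Rightarrow1$ needs proof. Suppose that $H(X_a|X_b)$ and $H(X_b|X_a)$ are positive. After scaling we may assume that both exceed $8$. We will place a copy of $\mathcal E$ inside a fibre.

For a tropical coupling $[\mathcal Z]$ with $\mathbf K$ the diamond, let $\Phi[\mathcal Z]$ be the coupling of $(X_a\leftarrow X_aX_b\to X_b)$ and $(U_1\leftarrow U_0\to U_2)$, conditioned on $U_3$. Put

$$\psi[\mathcal Z]=I(X_0;U_0|X_aX_bU_3)=H(X_0|X_aX_bU_3)-H(X_0|X_aX_bU_0).$$

The maps $\Phi$ and $\psi$ are Lipschitz. Since $U_3$ is a function of every $U_j$, the number $\psi[\mathcal Z]$ and the source and fibres of $\Phi[\mathcal Z]$ are Lipschitz functions of the fibres of $[\mathcal Z]$. The length of $\Phi[\mathcal Z]$ is

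$$H(U_0|X_aX_bU_3)\le\psi[\mathcal Z]+H(U_0|X_0).$$

Set $\Delta[\mathcal Z]=\kappa(\Phi[\mathcal Z],\vec{\mathcal E})+\psi[\mathcal Z]$. If $[\mathcal Z']$ satisfies (i)–(iii) relative to $[\mathcal Z]$, it follows that $\Phi[\mathcal Z']$ satisfies them relative to $\vec{\mathcal E}$, with error $c(\varepsilon+\Delta[\mathcal Z])$. But $\mathcal E$ is not contractible. Hence there is $\delta>0$ such that no coupling with $\Delta<\delta$ is contractible.

It remains to find such a coupling with source $[\mathcal X]$. By Lemma 2.2(b), it suffices to make $\Delta$ arbitrarily small for each source $\frac1m\vec{\mathcal Y}$ sufficiently close to $[\mathcal X]$. For such a source, $H(Y_a|Y_b)$ and $H(Y_b|Y_a)$ exceed $8m$. Choose disjoint sets $J_a,J_b\subset\{1,\dots,n\}$ with

$$|J_a|\,H(Y_a|Y_b)=4mn+O(1),\qquad |J_b|\,H(Y_b|Y_a)=4mn+O(1).$$

In $\mathcal Y^n$, let $R$ consist of the coordinates of $Y_b^n$ in $J_a$, those of $Y_a^n$ in $J_b$, and those of both elsewhere.

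Given $R$, the variables $Y_a^n$ and $Y_b^n$ are independent. Each has a product law with factors from a fixed finite list, and for typical $R$ its entropy is $4mn+o(n)$. By the asymptotic equipartition property, such a law is within intrinsic distance $o(n)$ of the uniform law on $\mathbb Z_{16}^{mn}$.

We can therefore generate $A'$ from $Y_a^nR$ and, independently, $B'$ from $Y_b^nR$ with the following properties. Both are uniform on $\mathbb Z_{16}^{mn}$, the variables $A',B',R$ are independent, and

$$H(A'|Y_a^nR)+H(Y_a^n|A'R)+H(B'|Y_b^nR)+H(Y_b^n|B'R)=o(n). \tag{3}$$

Take fresh independent uniform $M_1,M_2,M_3\in\{0,1\}^{mn}$, and define a coupling $\mathcal Z=(\mathcal Y^n,\mathcal U)$ by

$$U_3=(R,\;B'-A'-M_1-5M_2-M_3),$$

$$U_1=(U_3,\;A'+M_1),\qquad U_2=(U_3,\;A'+M_1+5M_2),\qquad U_0=U_1U_2.$$

All these variables are generated from $Y_a^nY_b^n$ and fresh randomness, so $\psi(\vec{\mathcal Z})=0$.

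The variable $U_3$ is independent of $(A',M_1,M_2,M_3)$. Given any value of $U_3$, the tuple $(A',B',U_1,U_2)$ is therefore isomorphic to $\mathcal E^{mn}$. By (3), $\Delta(\frac1{mn}\vec{\mathcal Z})\to0$. The source of $\frac1{mn}\vec{\mathcal Z}$ is $\frac1m\vec{\mathcal Y}$, as required. ∎

### 3.3. The linearity theorem

Let $N=(N_s)_{s\in S}$ be a finite tuple of random variables. Write $h(I)=H(N_I)$ for $I\subset S$. Embed the alphabet of $N_s$ in a binary vector space $E_s$ with $\dim E_s>H(N_s)$, and put $E=\bigoplus_sE_s$. A subscript $I$ denotes projection to the summands in $I$. Let $A,B$ be uniform on $E$, with $A,B,N$ independent, and set

$$C=A+B,\qquad U_1=A+N,\qquad U_2=B+N,\qquad U_0=U_1U_2. \tag{4}$$

Let $\mathcal F$ be a family of nonempty subsets of $S$ containing $S$ and all singletons. Consider the diagram with initial space $AB$ and with spaces $B$, $C$ and $A_I$, $I\in\mathcal F$, at pairwise incomparable objects. This diagram need not be minimal. Its coupling with the two-fan (4) is denoted by $\mathcal S(N,\mathcal F)$.

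A function on $\mathcal F$ is *almost linear over $\mathbb F_2$* if it is a limit of functions $I\mapsto\frac1n\dim L_I$, where $L$ is a subspace of a sum $\bigoplus_sF_s$ of finite binary vector spaces. Taking direct sums shows that these functions form a closed convex cone.

**Theorem 3.5.** *The coupling $\mathcal S(N,\mathcal F)$ is numerically contractible if and only if $h|_{\mathcal F}$ is almost linear over $\mathbb F_2$.*

**Theorem 3.6.** *No algorithm decides numerical contractibility of classical couplings with rational probabilities, where $\mathbf K$ is the two-fan and $\mathbf G$ is part of the input.*

Numerical contraction still keeps the source as a tropical diagram. The next statement shows that functoriality can fail even when only the entropies of the source are kept. We use entropy notation for the rank function of a polymatroid.

**Proposition 3.7.** *Let $S=\{1,2,3,4\}$. Suppose that the entropy polymatroid of the twelve variables $A_s,B_s,C_s$ has a polymatroid extension by $V_0,V_1,V_2$ in which*

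$$H(V_0|AB)=H(V_1V_2|V_0)=0,\qquad H(T|V_j)=H(T|U_j)$$

*for all $j$ and all subsets $T$ of the twelve variables. Then $N$ satisfies the Ingleton inequality*

$$I(N_1;N_2)\le I(N_1;N_2|N_3)+I(N_1;N_2|N_4)+I(N_3;N_4).$$

A standard violation has $N_3,N_4$ independent fair bits and $N_1,N_2$ their minimum and maximum. For this $N$ no such polymatroid exists.

These three statements are proved in Section 6. We do not know whether Theorem 3.6 holds for contractibility in the full sense, or whether the diamond in Theorem 3.2 can be replaced by the two-fan.

## 4. Proof of Proposition 3.3

### 4.1. The estimate

Arrow contraction improves the entropy in (2) to a mutual information.

**Lemma 4.1.** *If $W$ is distributed jointly with a classical diagram $\mathcal X$, then*

$$\kappa(\vec{\mathcal X},[\mathcal X|W])\le c\,I(X_0;W).$$

*Proof.* Take $[\mathcal X']$ and $W'$ from Theorem 2.1. Then

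$$H(W')=I(X_0';W')+H(W'|X_0')\le I(X_0;W)+3\varepsilon.$$

Apply (2) to $[\mathcal X']$ and $W'$, use the triangle inequality, and let $\varepsilon\to0$. ∎

### 4.2. A chain of auxiliary spaces

It suffices to treat a classical coupling $\mathcal Z$. Write the chain as $U_0\to\dots\to U_{r-1}$, and let $U_r$ be constant. The Slepian–Wolf theorem [SW73] gives functions $W_j$ of $U_j^n$, for $j<r$, with

$$H(W_j)\le nH(U_j|X_0U_{j+1})+o(n),\qquad H(U_j^n|X_0^nU_{j+1}^nW_j)=o(n).$$

Put $W=W_0\cdots W_{r-1}$. Decoding successively gives $H(U_0^n|X_0^nW)=o(n)$. For $0\le j\le r$ we obtain

$$H(W|U_j^n)\le\sum_{k<j}H(W_k)\le nH(U_0|X_0U_j)+o(n)\le H(W|X_0^nU_j^n)+o(n).$$

Thus $I(X_0^n;W|U_j^n)=o(n)$. Applying Lemma 4.1 conditionally on each value of $U_j^n$ and averaging, we get

$$\kappa\big(\tfrac1n[\mathcal X^n|U_j^nW],\,[\mathcal X|U_j]\big)\to0. \tag{5}$$

Now consider the tropical coupling $\frac1n[\mathcal Z^n|W]$. Its length is $\frac1nH(U_0^n|X_0^nW)$, which tends to zero. Equation (5) gives (i) for $j<r$ and (ii) for $j=r$.

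### 4.3. A totally ordered source

List the objects as $i_1,\dots,i_r=0$ in order of nondecreasing entropy, with descendants before ancestors. Then $H(X_{i_s}|X_{i_t})=0$ for $s<t$. Replacing $X_{i_s}$ by $Y_s=X_{i_1}\cdots X_{i_s}$ therefore leaves the tropical coupling unchanged. So we may assume that the source is the chain $Y_r\to\dots\to Y_1$.

With $Y_0$ constant, put

$$a_s=H(Y_s|Y_{s-1}),\qquad a_{sj}=I(Y_s;U_j|Y_{s-1}).$$

If $j\to k$, then $0\le a_{sk}\le a_{sj}\le a_s$.

Take $r$ independent strings of fair bits, of lengths $\lfloor na_s\rfloor$. Let $Y_s'$ consist of the first $s$ strings. Let $V_j$ consist of the first $\lfloor na_{sj}\rfloor$ bits of the $s$-th string, for all $s$. Then $\mathcal V$ is a $\mathbf K$-diagram of functions of $Y_r'$, and

$$H(Y_s')=nH(Y_s)+O(1),\qquad H(Y_s'|V_j)=nH(Y_s|U_j)+O(1).$$

Tropical chains are identified with their entropy vectors. After division by $n$, these couplings therefore satisfy (i)–(iii) with errors tending to zero. ∎

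## 5. Proof of Proposition 3.4

The idea is that the prescribed entropies force $V_1$ and $V_2$ to specify words in $\mathbb Z_{16}^n$, which play the roles of $U_1^n$ and $U_2^n$. The two words must be matched in almost every coordinate. This forces their joint entropy to be as large as that of $U_0^n$.

### 5.1. Rectangles

The pair $X=(A,B)$ is supported on the bipartite graph

$$\Omega=\{(a,b):b-a\in D\},\qquad D=\{0,1,2,5,6,7\}\subset\mathbb Z_{16}.$$

This graph contains the rectangles

$$R_1(u)=(u-\{0,1\})\times(u+\{0,1,5,6\}),\qquad R_2(v)=(v-\{0,1,5,6\})\times(v+\{0,1\}).$$

**Lemma 5.1.** *Every product measure supported on $\Omega$ satisfies $2H(A)+3H(B)\le8$, with equality only for the uniform measures on the rectangles $R_1(u)$. The same holds for $3H(A)+2H(B)$ and the rectangles $R_2(v)$.*

*Proof.* For $d=\pm1,\dots,\pm7,8$, the sizes of $D\cap(D+d)$ are respectively

$$4,\ 2,\ 1,\ 2,\ 3,\ 2,\ 1,\ 0.$$

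Let $P\times Q\subset\Omega$ have sides of sizes $s,t$. Both are at most $6$.

* If $s=1$, then $s^2t^3\le216$.
* If $s=2$, then $t\le4$, with equality only if $P\times Q$ is some $R_1(u)$.
* If $s\ge3$, two elements of $P$ have an even difference, so $t\le2$. The symmetry $(a,b)\mapsto(-b,-a)$ shows that $t=2$ implies $s\le4$. Hence $s^2t^3\le128$.

So $2\log s+3\log t\le8$, with equality only for $R_1(u)$. This proves the first claim, and the same symmetry gives the second. ∎

Call $(u,v)$ *matched* if $v-u\in\{0,5\}$. Both sides of $R_1(u)\cap R_2(v)$ have size $|(v-u+\{0,1\})\cap\{0,1,5,6\}|$. Thus

$$|R_1(u)\cap R_2(v)|=4\ \text{ for matched pairs, and is at most }1\text{ otherwise.} \tag{6}$$

Since $5$ generates $\mathbb Z_{16}$, the matched pairs are the edges of a single bipartite cycle of length $32$.

### 5.2. The construction of the words

Fix a model of $\mathcal E$. For $j=1,2$ the table in Section 1.1.1 gives $I(A^n;B^n|V_j)\le\varepsilon_n^2n$ for some positive $\varepsilon_n\to0$. For any variable $V$ and any coordinate $t$, the chain rule gives

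$$I(A^n;B^n|V)\ge I(A_t;B_t|V)+I(A^n;B^n|VA_tB_t).$$

Start with $V=V_j$. As long as some $t$ has $I(A_t;B_t|V)>\varepsilon_n$, adjoin $A_tB_t$ to $V$. The process stops after at most $\varepsilon_nn$ steps. We obtain $V_j'=V_jT_j$ with

$$H(T_j)=o(n),\qquad I(A_t;B_t|V_j')\le\varepsilon_n\quad\text{for all }t.$$

Let $\tau$ be an independent uniform coordinate, and let $\mu$ be the conditional law of $X_\tau=(A_\tau,B_\tau)$ given $(\tau,V_1')$. It is a random point of the compact simplex of measures on $\Omega$. Its expected mutual information tends to zero. Subadditivity gives

$$\mathbb E\big[2H_\mu(A)+3H_\mu(B)\big]\ge\tfrac1n\big(2H(A^n|V_1')+3H(B^n|V_1')\big)=8-o(1).$$

Every subsequential limit in distribution of $\mu$ is thus almost surely a product measure. By Lemma 5.1 it is almost surely uniform on some $R_1(u)$. Consequently $\mathbb E\max_u\mu(R_1(u))\to1$.

Let $Y_t$ be a value of $u$ maximizing $\mathbb P(X_t\in R_1(u)\mid V_1')$. Define $Y_t'$ in the same way from $R_2$ and $V_2'$. The words $Y$ and $Y'$ are functions of $V_1'$ and $V_2'$ respectively, and

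$$\mathbb P\big(X_\tau\in R_1(Y_\tau)\cap R_2(Y_\tau')\big)\to1. \tag{7}$$

### 5.3. The estimates

Let $\theta$ be the probability that $(Y_\tau,Y_\tau')$ is matched. Since $V_1$ and $V_2$ are functions of $V_0$, both words are functions of $V_0T_1T_2$. Using (6), (7) and Fano's inequality, we get

$$2n-o(n)\le H(X^n|V_0T_1T_2)\le H(X^n|YY')\le nH(X_\tau|Y_\tau Y_\tau')\le2\theta n+o(n).$$

Hence $\theta\to1$ and $H(X^n|YY')=2n+o(n)$. Since $H(X^n|Y)\ge H(X^n|V_1')=3n-o(n)$, it follows that

$$H(Y'|Y)\ge H(X^n|Y)-H(X^n|YY')\ge n-o(n). \tag{8}$$

The same bound holds for $H(Y|Y')$.

Let $\nu$ be the conditional law of $(Y_\tau,Y_\tau')$ given $\tau$ and the coordinates of both words before $\tau$. By the chain rule and (8), each of the two conditional entropies of $\nu$ has expectation at least $1-o(1)$. The expected $\nu$-measure of the matched pairs is $\theta$.

Consider a subsequential limit in distribution of $\nu$. It is almost surely supported on the edges of the $32$-cycle, so both conditional entropies are at most $1$. By the bound on their expectations, both equal $1$ almost surely. The two edges at every vertex then have equal mass. The cycle is connected, so the measure is uniform. We conclude that

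$$H(YY')=n\,\mathbb EH(\nu)=5n-o(n).$$

Therefore $H(V_0)\ge5n-o(n)$. On the other hand, $I(X^n;V_0)=(13/2-2)n+o(n)$. Subtracting gives $H(V_0|X^n)\ge n/2-o(n)$. ∎

## 6. Proofs of the Linearity Results

### 6.1. Consequences of the Shannon inequalities

Put $e=\dim E$. The pair $(U_1,U_2)$ in (4) is uniform and independent of $N$. The conditional entropies in $\mathcal S(N,\mathcal F)$ are therefore as follows.

| given | $A_I$ | $B$ | $C$ | $AB$ |
|---|---|---|---|---|
| $U_1$ | $h(I)$ | $e$ | $e$ | $h(S)+e$ |
| $U_2$ | $\dim E_I$ | $h(S)$ | $e$ | $h(S)+e$ |
| $U_0$ | $h(I)$ | $h(S)$ | $0$ | $h(S)$ |

When working with a model, we write $A,B,C$ for their $n$-th powers and $\approx$ for equality up to $o(n)$.

**Lemma 6.1.** *In a model of $\mathcal S(N,\mathcal F)$ with $H(V_0|AB)\approx0$, put $V=V_1V_2$. Then, for $I\in\mathcal F$,*

$$I(A;B|V)\approx0,\qquad H(A_I|V)\approx H(A_I|VC)\approx nh(I),\qquad H(B|V)\approx H(C|V)\approx nh(S).$$

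*Proof.* From the table,

$$I(V_1;B|A)=H(B|A)-H(AB|V_1)+H(A|V_1)\approx0.$$

Together with $H(V_1|AB)\approx0$, this gives $H(V_1|A)\approx0$. Similarly $H(V_2|B)\approx0$. Since $A$ and $B$ are independent, $I(AV_1;BV_2)\approx0$. It follows that

$$I(A;B|V)\approx0,\qquad H(A_I|V)\approx H(A_I|V_1),\qquad H(B|V)\approx H(B|V_2).$$

Next, $V$ is a function of $V_0$ and $H(C|V_0)\approx0$, so

$$H(A_I|V)\ge H(A_I|VC)\ge H(A_I|V_0)-o(n).$$

Both ends are $nh(I)+o(n)$. Finally, $H(C|V)=H(AB|V)-H(A|VC)\approx nh(S)$. ∎

*Proof of Proposition 3.7.* The proof of Lemma 6.1 uses only Shannon inequalities. It therefore applies to the given polymatroid, with $n=1$ and no errors, for all $I\subset S$. It also applies with $A$ and $B$ exchanged. Write $H'$ and $I'$ for quantities conditioned on $V$. Any two of $A_s,B_s,C_s$ determine the third, so

$$H'(A_IB_J)=h(I)+h(J),\qquad H'(A_IB_J|C)=h(I\cup J),$$

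$$H'(C_I)=H'(A_IB_I)-H'(A_I|C_I)=h(I).$$

These are identities of a tensor product of $h$ with the uniform matroid $U_{2,3}$, whose existence is known to imply the Ingleton inequality; see [BGI+25, Theorem 7.1]. We include the short deduction.

Put $Y=A_1B_2$. Then $I'(Y;C)=I(N_1;N_2)$ and $I'(C_3;C_4)=I(N_3;N_4)$. For $s=3,4$,

$$I'(Y;C|C_s)\le I'(A_1A_sB_2B_s;C|C_s)=I(N_1;N_2|N_s).$$

Since $C_3$ and $C_4$ are parts of $C$, the Shannon inequalities give

$$I'(Y;C)\le I'(Y;C|C_3)+I'(Y;C|C_4)+I'(C_3;C_4).$$

Substituting proves the claim. ∎

### 6.2. Proof of Theorem 3.5

Suppose that $\dim L_I=nh(I)+o(n)$ for $I\in\mathcal F$, along a sequence of subspaces $L$. Taking direct powers, we may assume that $n\to\infty$. Since $\dim E_s>H(N_s)$, for large $n$ we can embed each $L_s$ in $E_s^n$, and hence $L$ in $E^n$. Define

$$V_1=A\bmod L,\qquad V_2=B\bmod L,\qquad V_0=(V_1,C).$$

These form a two-fan of functions of $AB$. Their conditional entropies are those of the table, with $E^n$ in place of $E$ and $\dim L_I$ in place of $h(I)$. This is a model of length zero.

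For the converse we use the entropic Ruzsa distance on a finite binary vector space,

$$d[P;Q]=H(P'+Q')-\tfrac12H(P)-\tfrac12H(Q),$$

where $P',Q'$ are independent copies of $P,Q$. Since $H(P'+Q')\ge\max\{H(P),H(Q)\}$, we have $|H(P)-H(Q)|\le2d[P;Q]$. We need three results from [GGMT25].

* (Proposition 4.1.) Applying a linear map to both variables does not increase $d$.
* (Lemma A.2, due to Tao.) If $P,Q$ are jointly distributed and $Z=P+Q$, then
$$\mathbb E_z\,d[(P|z);(Q|z)]\le3I(P;Q)+2H(Z)-H(P)-H(Q).$$
* (Theorem 1.8.) For any $P,Q$ there is a subspace $L$ with $d[P;\mathrm{unif}(L)]\le6\,d[P;Q]$.

Take a model with $H(V_0|AB)\approx0$. Apply the second result to $(A,B)$ conditioned on each value $v$ of $V$, and let $z$ range over the values of $C$. By Lemma 6.1,

$$\mathbb E_{v,z}\,d[(A|v,z);(B|v,z)]\le3I(A;B|V)+2H(C|V)-H(A|V)-H(B|V)=o(n).$$

The third result gives subspaces $L(v,z)\le E^n$ with

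$$\mathbb E_{v,z}\,d\big[(A|v,z);\mathrm{unif}(L(v,z))\big]=o(n).$$

Projecting to the summands in $I$ and comparing entropies, we obtain

$$\mathbb E_{v,z}\dim L(v,z)_I\approx H(A_I|VC)\approx nh(I)\qquad(I\in\mathcal F).$$

Almost linear functions form a closed convex cone, so $h|_{\mathcal F}$ is almost linear. ∎

### 6.3. Proof of Theorem 3.6

As in [KY22], we encode the word problem by a construction of von Staudt type. There is one additional requirement. To apply Theorem 3.5, the prescribed ranks must be proportional to the entropies of an explicit tuple $N$, whatever the answer to the word problem. We arrange this by making the equations vacuous in characteristic 3.

#### 6.3.1. The equations

Fix a finitely presented solvable group $\Gamma$ with undecidable word problem [Kha81]. Introduce noncommuting unknowns $g,g'$ for each generator and its inverse, and four more unknowns $p_1,p_2,q_1,q_2$. Given a word $w$, consider the equations

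$$gg'=g'g=1,\qquad r=1\ \text{ for each relator }r,\qquad p_1(w-1)q_1+p_2(w-1)q_2=1. \tag{9}$$

Call a system *asymptotically solvable* if, along some sequence $n\to\infty$, there are $n\times n$ matrices over $\mathbb F_2$ satisfying each equation up to an error of rank $o(n)$.

If $w=1$ in $\Gamma$, then $w-1$ lies in the two-sided ideal generated by the group relations. These force it to have rank $o(n)$, so the last equation fails.

Suppose that $w\ne1$. Solvable groups are amenable, so we can take Følner sets of sizes $n\to\infty$. Extend left multiplication by each generator to a permutation of the Følner set, and let $g'$ act by the inverse permutation. The permutation matrices satisfy the relators up to rank $o(n)$. The permutation given by $w$ has $o(n)$ fixed points, hence at most $n/2+o(n)$ cycles. Thus $\operatorname{rk}(w-1)\ge n/2-o(n)$, and the last equation can be solved up to rank $o(n)$.

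So (9) is asymptotically solvable if and only if $w\ne1$ in $\Gamma$.

Write each equation as $P=Q$, where both sides are sums of monomials, and replace it by

$$P+P+P=Q+Q+Q.$$

This changes nothing over $\mathbb F_2$. Introduce a new unknown for each intermediate result, using one common unknown for the final values of the two sides. We obtain a list of *gates* $x+y=z$ and $xy=z$, with a distinguished unknown $\mathbf 1$ required to be the identity. Add the gates $x\mathbf 1=x$ and $\mathbf 1x=x$ for every unknown $x$.

The gates have an explicit scalar solution over $\mathbb F_3$: set the unknowns of (9) to zero and evaluate.

#### 6.3.2. The ranks

Let $e_1,e_2,e_3$ be independent and uniform in $\mathbb F_3$. Using the scalar solution, let $N$ have the following components:

* $e_1,e_2,e_3$;
* $x_{ij}=e_j-xe_i$, for every unknown $x$, including $\mathbf 1$, and all $i<j$;
* $f=e_3-xe_1-ye_2$, for every addition gate $x+y=z$.

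Let $\mathcal F$ consist of the sets listed below. Each has the indicated rank $\rho$ over $\mathbb F_3$.

* Rank 1: all singletons.
* Rank 3: the whole set $S$, the set $\{e_1,e_2,e_3\}$, and each $\{e_1,e_2,f\}$.
* Rank 2: each $\{e_i,x_{ij}\}$ and $\{e_i,e_j,x_{ij}\}$, and the sets $\{e_2,\mathbf 1_{12}\}$ and $\{e_3,\mathbf 1_{23}\}$.
* Rank 2: $\{y_{12},x_{23},z_{13}\}$, for each gate $xy=z$.
* Rank 2: $\{f,e_2,x_{13}\}$, $\{f,e_1,y_{23}\}$ and $\{f,\mathbf 1_{12},z_{13}\}$, for each gate $x+y=z$.

Thus $h|_{\mathcal F}=\rho\log3$.

**Lemma 6.2.** *The function $\rho$ is almost linear over $\mathbb F_2$ if and only if the gates are asymptotically solvable.*

*Proof.* Given an asymptotic solution, use the same formulas with $e_i\in\mathbb F_2^n$ and with matrices in place of scalars. The resulting linear maps have joint ranks $n\rho(I)+o(n)$.

Conversely, suppose that $\dim L_I=n\rho(I)+o(n)$ with $n\to\infty$. Regard each component as a linear map on $L$, described by its row space in $L^*$. Changing a row space, or the ambient space, in $o(n)$ dimensions changes all ranks by $o(n)$. We make such changes freely.

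By the ranks of $S$, of $\{e_1,e_2,e_3\}$ and of the singletons, we may assume that $L=(\mathbb F_2^n)^3$ with coordinates $e_1,e_2,e_3$. The row space of $x_{ij}$ may then be taken inside that of $e_ie_j$ and complementary to that of $e_i$. So it is the row space of $e_j-X_{ij}e_i$ for some matrix $X_{ij}$. In the same way each $f$ becomes $e_3-Fe_1-F'e_2$.

The matrices of $\mathbf 1_{12}$ and $\mathbf 1_{23}$ have corank $o(n)$, by the ranks of $\{e_2,\mathbf 1_{12}\}$ and $\{e_3,\mathbf 1_{23}\}$. Make them invertible, and change bases in $e_2$ and then in $e_3$ so that both are the identity.

Below, $\equiv$ denotes equality up to rank $o(n)$. The set $\{y_{12},x_{23},z_{13}\}$ has rank

$$2n+\operatorname{rk}(Z_{13}-X_{23}Y_{12}),$$

so each multiplication gate gives $Z_{13}\equiv X_{23}Y_{12}$. The gates $x\mathbf 1=x$ and $\mathbf 1x=x$ give $X_{12}\equiv X_{13}\equiv X_{23}$. Assign this common matrix $X$ to $x$. Then $\mathbf 1$ is the identity and all multiplication gates hold up to rank $o(n)$.

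The three sets attached to an addition gate have ranks $2n$ plus, respectively,

$$\operatorname{rk}(F-X_{13}),\qquad \operatorname{rk}(F'-Y_{23}),\qquad \operatorname{rk}(F+F'-Z_{13}).$$

All three are $o(n)$, so $Z\equiv X+Y$. ∎

Embed $\mathbb F_3$ as a set in $E_s=\mathbb F_2^2$. The coupling $\mathcal S(N,\mathcal F)$ has rational probabilities and is computable from $w$. By Theorem 3.5 and Lemma 6.2, it is numerically contractible if and only if $w\ne1$ in $\Gamma$. This proves Theorem 3.6. ∎
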